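# Local estimation of transition rates of jump processes on data-driven partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a central limit theorem for occurrence/exposure rates of Markov and semi-Markov jump processes when the bins are the leaves of a greedy Poisson regression tree grown on the same sample. At regular points, the limiting variance is the one for deterministic bins, however slowly the stopping threshold of the tree diverges. The usual confidence interval is asymptotically exact for the average intensity on the leaf, but its coverage of the intensity at the point tends to zero. A slope correction restores exact coverage without changing the variance, at any rate from $n^{1/3}$ to $n^{2/5}$ in the Markov model and from $n^{1/4}$ to $n^{1/3}$ in the semi-Markov model, endpoints excluded.

## 1. Introduction

This paper concerns the estimation of transition rates by Poisson regression when the partition is chosen from the data. The method [9] divides the time axis, or the time and duration plane, into bins, and estimates the intensity on each bin by the number of jumps divided by the time at risk. These occurrence/exposure (OE) rates are a standard tool in life insurance and event history analysis [1].

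Bladt and Lemvig [4] showed that the OE rate of a Markov process is asymptotically normal on a deterministic bin of length $\Delta_n$ with $n\Delta_n\to\infty$ and $n\Delta_n^3\to0$, and proved a semi-Markov analogue. A revised version of their paper adds uniform consistency and allows $n\Delta_n^5\to0$ for bins centred at the point of interest. Related results for deterministic windows are in [11, 14]. Bladt and Lemvig also fit Poisson regression trees, for which they report heuristic intervals. They ask whether asymptotic normality survives data-driven splitting, possibly in an adapted form and with the same variance.

We answer this for greedy trees stopped by a deviance threshold $\kappa_n$. The central limit theorem holds with the same variance for every $\kappa_n\to\infty$ with $\kappa_n=o(n)$, without sample splitting or randomisation. The centring has to be adapted, and we show how. The results apply at points where the intensity has nonzero partial derivatives and the splits of the noiseless tree are unique, nondegenerate and shrink to the point. Our statements include deterministic bins, so they contain the two normality theorems of [4]. The new part is the data-driven case.

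Regression trees go back to [6]. For a single split, the cut has cube-root fluctuations; see [7, 2] for regression and [3] for hazard rates. Our nondegeneracy condition is of the kind used there. For deep trees, concentration of leaf estimates with a logarithmic loss is proved in [21], and local adaptation under threshold stopping is studied in [22]. Distributional results have relied on sample splitting [20], on conditioning on the tree in a Gaussian model [13], or on covariates with finitely many values [5]. Cattaneo, Klusowski and Yu [8] show that trees can behave badly when the signal is flat, and describe distributional approximation for greedy trees as open. We know of no earlier central limit theorem for the leaf estimate of a greedy tree of growing depth that is grown and evaluated on the same continuous data.

The proof shows that the tree can be reproduced almost exactly by a procedure that inspects the noise only in thin windows around the cuts. Nearly all the noise in the leaf is then unused. The principle that an output computed from little of the noise is nearly independent of the rest comes from the study of noise sensitivity [16]. Two further facts are needed here. Errors in the cuts do not accumulate over the levels of the tree, and the fluctuation of each cut breaks near-ties in the next stopping decision and choice of direction.

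Sections 2 and 3 treat the Markov and semi-Markov models, and Section 4 discusses limitations. The theorems are proved in the main text, and the lemmata and corollaries in Appendix A. Appendix B collects background results.

Throughout, $Z$ is a non-explosive jump process on a finite state space, and $N_{jk}$ counts its jumps from $j$ to $k$. It is observed up to a censoring time $R$ independent of $Z$. We have $n$ iid copies, indexed by $i$, and the states $j\ne k$ are fixed. Bins are products of intervals of the form $[a,b)$, and $|B|$ is Lebesgue measure. The positive constants $c,C$ may change from line to line and depend neither on $n$ nor on the cell. We write $a\asymp b$ if $c\le a/b\le C$. Inequalities are asserted for large $n$.

## 2. The Markov model

### 2.1. Model specification

In the Markov model, $N_{jk}(\cdot\wedge R)$ has intensity $1_{(s\le R)}1_{(Z_{s-}=j)}\mu_{jk}(s)$. We abbreviate
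$$\mu(s)=\mu_{jk}(s),\qquad p(s)=p_j^{\mathtt c}(s)=\mathbb P(Z_s=j,\ s\le R).$$
We fix a bounded interval $A_0$, the *root*, and assume that $\mu$ and $p$ are positive and $C^1$ on its closure.

### 2.2. Poisson regression trees for the Markov model

The occurrence and exposure of $B\subset A_0$ are
$$O(B)=\sum_{i=1}^n\int_B1_{(s\le R^i)}\,\mathrm dN^i_{jk}(s),\qquad E(B)=\sum_{i=1}^n\int_B1_{(s\le R^i)}1_{(Z^i_{s-}=j)}\,\mathrm ds .$$
Their means are $\bar O(B)=n\int_B\mu p$ and $\bar E(B)=n\int_Bp$. The OE rate and the average intensity are
$$\hat\mu(B)=O(B)/E(B),\qquad \bar\mu(B)=\bar O(B)/\bar E(B).$$

Cutting a cell $A$ at $s$ gives a lower child $A^-$ and an upper child $A^+$. The *gain* is the reduction in Poisson deviance,
$$D(A,s)=2\big\{O(A^-)\log\hat\mu(A^-)+O(A^+)\log\hat\mu(A^+)-O(A)\log\hat\mu(A)\big\}.\tag{2.1}$$
Rates and terms with zero occurrence or exposure are set to zero. A cut is *$v$-balanced* if both children have measure at least $v|A|$.

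Fix a finite grid of candidate cuts with mesh at most $n^{-2/5}$. Starting from $A_0$, the tree finds in each cell the $\alpha_n$-balanced candidate with the largest gain, breaking ties by any fixed rule. It makes this cut if the gain is at least $\kappa_n$. Otherwise the cell is a *leaf*. We assume
$$n^{-1/4}\le\alpha_n\to0,\qquad \frac{\kappa_n}{\log(1/\alpha_n)}\to\infty,\qquad\frac{\kappa_n}{n}\to0.\tag{2.2}$$
Every threshold with $\kappa_n\to\infty$ and $\kappa_n=o(n)$ is allowed, by taking $\alpha_n=\max(\kappa_n^{-1},n^{-1/4})$. This includes thresholds of BIC type, proportional to $\log n$.

The population gain $\bar D$ is (2.1) with $\bar O,\bar\mu$ in place of $O,\hat\mu$. A cell is *regular* if its population gain has a unique maximiser and $\partial_s^2\bar D<0$ there. The *population tree* starts from $A_0$ and cuts each regular cell at this maximiser. It does not depend on $n$.

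An interior point $t$ of $A_0$ is *regular* if $\mu'(t)\neq0$ and every population cell whose closure contains $t$ is regular. The proof of Lemma 2.3 shows that this restricts only finitely many cells, and Lemma 2.7 shows that the restriction holds generically.

### 2.3. Main results

For the slope correction, let $b_n=n^{-1/5}$, let $Q^\pm$ be the intervals of length $b_n$ centred at $t\pm b_n$, and put $\hat\beta=(\hat\mu(Q^+)-\hat\mu(Q^-))/(2b_n)$.

**Theorem 2.1 (Asymptotic normality (Markov)).** *Let $t$ be an interior point of $A_0$. Let $B_n\ni t$ be an interval with length $\Delta_n$ and midpoint $c_n$, of one of the following kinds.*

- *(D) $B_n$ is deterministic, $\Delta_n\to0$ and $n\Delta_n\to\infty$.*
- *(T) $B_n$ is the leaf containing $t$, the point $t$ is regular, and (2.2) holds.*

*Put $\sigma^2=\mu_{jk}(t)/p_j^{\mathtt c}(t)$.*

*(i) In both cases,*
$$\sqrt{n\Delta_n}\,\big(\hat\mu(B_n)-\bar\mu(B_n)\big)\overset d\longrightarrow N(0,\sigma^2),\qquad n\Delta_n\frac{O(B_n)}{E(B_n)^2}\overset{\mathbb P}\longrightarrow\sigma^2 .$$

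*(ii) If also $\mu$ is $C^2$ near $t$ and $n\Delta_n^5\to0$ in probability, then*
$$\sqrt{n\Delta_n}\,\big(\hat\mu(B_n)-\hat\beta(c_n-t)-\mu_{jk}(t)\big)\overset d\longrightarrow N(0,\sigma^2).$$

*(iii) In case (T), $\Delta_n\asymp(\kappa_n/n)^{1/3}$ with probability tending to one, and*
$$\sqrt{n\Delta_n}\,|\hat\mu(B_n)-\mu_{jk}(t)|\overset{\mathbb P}\longrightarrow\infty .$$

Since $\bar\mu(B_n)=\mu(t)+O(\Delta_n)$, part (i) in case (D) gives Theorem 2.1 of [4]. In case (T), the interval
$$\hat\mu(B_n)\pm z_{1-\gamma/2}\sqrt{O(B_n)}/E(B_n)$$
covers $\bar\mu(B_n)$ with probability tending to $1-\gamma$, and covers $\mu(t)$ with probability tending to zero. Shifted by $-\hat\beta(c_n-t)$, it covers $\mu(t)$ with probability tending to $1-\gamma$ if $\mu$ is $C^2$ near $t$ and $\kappa_n=o(n^{2/5})$.

The lemmata below serve both models, so we state them for boxes in $\mathbb R^d$, $d\in\{1,2\}$, and a point $x$. They assume case (T). A cut now has a direction $\nu\le d$, and its gain is $D(A,\nu,s)$. In the present section $d=1$ and $x=t$. The objects for $d=2$ are defined in Section 3.

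Put $h_n=(\kappa_n/n)^{1/(d+2)}$ and $\varepsilon_n=\kappa_n^{-1/4}$. To a length $\ell$ we attach the scales
$$\rho=\sqrt{n\ell^{d+2}},\qquad w=\ell\rho^{-2/3}=(n\ell^{d-1})^{-1/3},\qquad\eta=\rho^{-1/100}.$$
The scales of a cell $A$ are those of $\ell=|A|^{1/d}$. Its gain will be of order $\rho^2$, and its cut will fluctuate on the scale $w$. Further, let
$$\Lambda(B)=\int_B\mu\,\mathrm dE,\qquad M=O-\Lambda,\qquad \zeta(B)=|E(B)-\bar E(B)|+|\Lambda(B)-\bar O(B)|.$$
For a box with sides $\Delta^{(\nu)}$, put $|B|_+=\prod_\nu\max(\Delta^{(\nu)},n^{-1/3})$.

**Lemma 2.2 (Gaussian approximation).** *Fix $K\geq1$. On an extended probability space there is a Gaussian white noise $G$ on $A_0$, with $\operatorname{Var}G(B)=\bar O(B)$, such that (a) and (b) hold with probability tending to one.*

*(a) For all boxes $B\subset A_0$, $|M(B)-G(B)|\le n^{-1/40}\sqrt{n|B|_+}$. The same bound holds for $\zeta(B)$ if $B$ has a side of length at most $n^{-1/5}$.*

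*(b) For all $\ell\in[h_n/K,K]$, all $v\in(0,1]$ and all boxes $B\subset A_0\cap(x+[-K\ell,K\ell]^d)$ with $|B|\le Kv\ell^d$,*
$$|G(B)|\le C\sqrt{nv\ell^d\log(\rho/v)} .$$
*The same bound holds for $|M(B)|+\zeta(B)$ if $nv\ell^d\ge\log n$.*

*In addition:*

*(c) The supremum of $\zeta(B)$ over boxes $B\subset x+[-Kh_n,Kh_n]^d$ is $o_{\mathbb P}(\sqrt{nh_n^d})$.*

For a cell $A$, let $g_\nu(A)=\sup_s\bar D(A,\nu,s)$ and $g(A)=\max_\nu g_\nu(A)$. Let $(\nu^*,s^*)$ be the maximiser, with $\nu^*=1$ if the directions tie. Put $a^*=2\log(\bar\mu(A^-)/\bar\mu(A^+))$ for this cut.

Given $\theta>0$, call $A_0$ *tame*. If $A$ is tame and is cut in direction $\nu^*$ at a point $s$ with $|s-s^*|\le\theta\ell$, call the child $A(s)$ that contains $x$ tame as well.

**Lemma 2.3 (Population gains).** *There are $\theta>0$ and $m_0\in\mathbb N$ with the following properties.*

*(a) For a tame cell, all sides are $\asymp\ell$, $g(A)\asymp\rho^2$ and $|a^*|\asymp\ell$. All cuts with $|s-s^*|\le\theta\ell$ are $c$-balanced, and for every $s$,*
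$$g(A)-\bar D(A,\nu^*,s)\ge cn\ell^d(s-s^*)^2 .$$

*(b) Fix $K$. Consider boxes $A\subset A_0\cap(x+[-K\ell,K\ell]^d)$ and cuts such that $A$ and its children have all sides at least $\ell/K$. As a function of $s$ and the endpoints of $A$, $\bar D$ has first derivatives $O(n\ell^{d+1})$ and second derivatives $O(n\ell^d)$. The first derivatives of $\bar\mu(A)$ are $O(1)$.*

*(c) For tame $A$, call a cut $s$ with $|s-s^*|\le\theta\ell$ $\epsilon$-critical if at least one of the following holds:*

- *$|s-x_{\nu^*}|\le\epsilon\ell$;*
- *$|\log(g(A(s))/\kappa_n)|\le\epsilon$;*
- *$d=2$ and $|\log(g_1(A(s))/g_2(A(s)))|\le\epsilon$;*
- *$A$ has depth at least $m_0$ and $|\bar\mu(A(s))-\mu(x)|\le\epsilon\ell$.*

*For $\epsilon\le c$, the $\epsilon$-critical cuts are covered by seven intervals of length $C\epsilon\ell$.*

We now use $G$ to build an *auxiliary path* $A_0\supset A_1\supset\cdots$. Suppose $A=A_m$ is given. If $g(A)<\kappa_n$, we stop and denote this cell by $A_\dagger$. Otherwise, put
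$$y=\max(|s^*-x_{\nu^*}|,h_n),\qquad r=\log(y/w).$$
Let $A^\circ=A$ if $d=1$. If $d=2$, obtain $A^\circ$ by shortening the side of $A$ in the direction other than $\nu^*$ by $\ell\rho^{-1/2}$ at each end. Define
$$W(s)=G(A^\circ\cap\{z_{\nu^*}<s\})-G(A^\circ\cap\{z_{\nu^*}<s^*\}),\qquad F(s)=\bar D(A,\nu^*,s)+a^*W(s).$$
Let $s_m$ maximise $F$ over $|s-s^*|\le rw$, and set $A_{m+1}=A(s_m)$. This step uses $G$ only on the window
$$V_m=A^\circ\cap\{|z_{\nu^*}-s^*|\le rw\}.$$

If $A$ is tame and $g(A)\ge\kappa_n$, then $\ell\ge ch_n$. Hence $w\le C\kappa_n^{-1/3}h_n$ and $c\kappa_n^{1/3}\le y/w\le C\rho^{2/3}$. It follows that
$$1\le r\le\log\rho,\qquad rw\le\varepsilon_ny,\qquad e^{-r}\le C\kappa_n^{-1/3}h_n/y .\tag{2.3}$$
Since $w\log\rho\le\theta\ell$, every cell on the path is tame. Thus $\ell$ and $\rho$ decrease geometrically, consecutive cells have comparable scales, $\rho^2\ge c\kappa_n$ throughout, and the sides of $A_\dagger$ are $\asymp h_n$.

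**Lemma 2.4 (The auxiliary path).**

*(a) Let $A'_\dagger$ be $A_\dagger$ with a boundary layer of thickness $C\varepsilon_nh_n$ removed, where $C$ is large enough. Then $G(A'_\dagger)/\sqrt{\bar O(A'_\dagger)}$ is exactly standard normal.*

*(b) With probability at least $1-C\kappa_n^{-c}$, the following holds at every step: $s_m$ is not $\eta\rho^{-2/3}$-critical, and*
$$F(s_m)-F(s)\ge\eta\rho^{2/3}\,|s-s_m|/w\qquad\text{for }|s-s^*|\le w\log\rho.\tag{2.4}$$

**Lemma 2.5 (The tree follows the auxiliary path).** *With probability tending to one, the endpoints of the leaf containing $x$ differ from those of $A_\dagger$ by at most $\eta^2w$, where the scales are those of $A_\dagger$.*

*Proof of Theorem 2.1.* We keep the notation of dimension $d$. When $E(B_n)>0$,
$$\hat\mu(B_n)-\bar\mu(B_n)=\frac{M(B_n)+(\Lambda-\bar O)(B_n)-\bar\mu(B_n)(E-\bar E)(B_n)}{E(B_n)}.$$
By Slutsky's lemma, both assertions of (i) follow if $B_n$ shrinks to $x$, $n|B_n|\to\infty$, and
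$$\frac{M(B_n)}{\sqrt{n|B_n|}}\overset d\longrightarrow N(0,\mu(x)p(x)),\qquad \frac{\zeta(B_n)}{\sqrt{n|B_n|}}\overset{\mathbb P}\longrightarrow0.\tag{2.5}$$

In case (D), each individual contributes at most $C\operatorname{diam}B_n$ to $E(B_n)$ and $\Lambda(B_n)$, with mean at most $C|B_n|$. Their variances are therefore $o(n|B_n|)$, which gives the second part of (2.5). Moreover, $M(B_n)$ is the terminal value of a martingale with jumps of size one and predictable variation $\Lambda(B_n)$. The first part follows from (B2) in Appendix B.

In case (T), Lemma 2.5 shows that, with probability tending to one, the sides of $B_n$ are $\asymp h_n$. This is the first assertion of (iii), and Lemma 2.2(c) gives the second part of (2.5).

On the same event, $\eta^2w=o(\varepsilon_nh_n)$, so $B_n\supset A'_\dagger$. The difference is a union of at most $2d$ boxes of volume $O(\varepsilon_nh_n^d)$. Lemma 2.2(a) and (b) give, with probability tending to one,
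$$|M(B_n)-G(A'_\dagger)|\le C\sqrt{nh_n^d}\,\big(n^{-1/40}+\sqrt{\varepsilon_n\log\kappa_n}\big)=o\big(\sqrt{nh_n^d}\big).$$
Also $\bar O(A'_\dagger)/(n|B_n|)\to\mu(x)p(x)$ in probability. Lemma 2.4(a) now gives (2.5), and (i) is proved.

For (ii), Taylor expansion shows that a small box $B$ near $x$ with centre $c(B)$ satisfies
$$\bar\mu(B)=\mu(c(B))+O((\operatorname{diam}B)^2).$$
We have $nb_n^{d+4}=1$. Applying (i) to the deterministic boxes that define $\hat\beta$ gives $\hat\beta=\nabla\mu(x)+O_{\mathbb P}(b_n)$. With $d_n=\operatorname{diam}B_n$, the statistics in (i) and (ii) therefore differ by
$$O_{\mathbb P}\big(\sqrt{n|B_n|}\,(d_n^2+b_nd_n)\big).$$
By assumption $n|B_n|d_n^4\to0$. Since $|B_n|\le d_n^d$, we also have
$$n|B_n|b_n^2d_n^2\le\big(n|B_n|d_n^4\big)^{(d+2)/(d+4)}\to0 .$$
This proves (ii).

For (iii), the depth of $A_\dagger$ tends to infinity. By Lemma 2.4(b), with probability tending to one the last cut is not critical, so $|\bar\mu(A_\dagger)-\mu(x)|\ge c\eta w$. By Lemmas 2.5 and 2.3(b), $|\bar\mu(B_n)-\bar\mu(A_\dagger)|\le C\eta^2w$. Hence
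$$\sqrt{n|B_n|}\,|\bar\mu(B_n)-\mu(x)|\ge c\sqrt{n\ell^d}\,\eta w=c\eta\rho^{1/3}\to\infty .$$
Together with (i), this proves (iii). ∎

Leaves at different points share their first cuts, but this has no effect in the limit.

**Corollary 2.6 (Asymptotic independence (Markov)).** *In case (T), the normalised errors in Theorem 2.1(i) at finitely many distinct regular points converge jointly to independent normal variables. The same holds in (ii) under its additional assumptions.*

**Lemma 2.7 (Regularity is generic).** *Among pairs $(p,\mu)$ of positive $C^1$ functions on the closure of $A_0$, there is a dense $G_\delta$ set for which every population cell is regular. For these pairs, every interior $t$ with $\mu'(t)\ne0$ is regular.*

## 3. The semi-Markov model

### 3.1. Model specification

Let $U_s$ be the time since the last jump, with $U_0=0$. Now $N_{jk}(\cdot\wedge R)$ has intensity $1_{(s\le R)}1_{(Z_{s-}=j)}\mu_{jk}(s,U_{s-})$. We put
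$$p_j^{\mathtt c}(t,u)=\mathbb P(Z_t=j,\ U_t\le u,\ t\le R),\qquad p=\partial_2p_j^{\mathtt c},\qquad\mu=\mu_{jk}.$$
The root $A_0$ is a rectangle with compact closure in $\{0<u<t\}$. We assume that $\mu$ and $p$ are positive and $C^1$ on this closure.

### 3.2. Poisson regression trees for the semi-Markov model

For $B\subset A_0$, let
$$O(B)=\sum_{i=1}^n\int_0^{R^i}1_B(s,U^i_{s-})\,\mathrm dN^i_{jk}(s),\qquad E(B)=\sum_{i=1}^n\int_0^{R^i}1_B(s,U^i_{s-})1_{(Z^i_{s-}=j)}\,\mathrm ds .$$
The means are again $n\int_B\mu p$ and $n\int_Bp$. The tree is defined as in Section 2.2, with a candidate grid on each axis. It maximises the gain over both the direction and the position of the cut.

A cell is regular if $\bar D$ has a unique maximiser $(\nu,s)$ and $\partial_s^2\bar D<0$ there. An interior point $x=(t,u)$ is *regular* if both partial derivatives of $\mu$ are nonzero at $x$, and the population cells whose closure contains $x$ are regular and have diameters tending to zero. In the Markov model this last requirement is automatic.

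### 3.3. Main results

Let $b_n=n^{-1/6}$. Define $\hat\beta=(\hat\beta_1,\hat\beta_2)$ as before, using squares of side $b_n$ whose centres are displaced from $x$ by $\pm b_n$ in the respective direction.

**Theorem 3.1 (Asymptotic normality (semi-Markov)).** *Let $x=(t,u)$ be an interior point of $A_0$. Let $B_n\ni x$ be a rectangle with sides $\Delta_n^{(1)},\Delta_n^{(2)}$ and centre $c_n$, of one of the following kinds.*

- *(D) $B_n$ is deterministic, both sides tend to zero, and $n\Delta_n^{(1)}\Delta_n^{(2)}\to\infty$.*
- *(T) $B_n$ is the leaf containing $x$, the point $x$ is regular, and (2.2) holds.*

*Put $\sigma^2=\mu_{jk}(t,u)/\partial_2p_j^{\mathtt c}(t,u)$.*

*(i) In both cases,*
$$\sqrt{n|B_n|}\,\big(\hat\mu(B_n)-\bar\mu(B_n)\big)\overset d\longrightarrow N(0,\sigma^2),\qquad n|B_n|\frac{O(B_n)}{E(B_n)^2}\overset{\mathbb P}\longrightarrow\sigma^2 .$$

*(ii) If also $\mu$ is $C^2$ near $x$ and $n|B_n|(\Delta_n^{(1)}+\Delta_n^{(2)})^4\to0$ in probability, then*
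$$\sqrt{n|B_n|}\,\big(\hat\mu(B_n)-\hat\beta\cdot(c_n-x)-\mu_{jk}(t,u)\big)\overset d\longrightarrow N(0,\sigma^2).$$

*(iii) In case (T), both sides of $B_n$ are $\asymp(\kappa_n/n)^{1/4}$ with probability tending to one, and*
$$\sqrt{n|B_n|}\,|\hat\mu(B_n)-\mu_{jk}(t,u)|\overset{\mathbb P}\longrightarrow\infty .$$

Part (i) in case (D) gives Theorem 3.1 of [4]. In case (T), the rate condition in (ii) amounts to $\kappa_n=o(n^{1/3})$.

*Proof of Theorem 3.1.* Lemmas 2.2–2.5 are proved in Appendix A for both values of $d$. The proof of Theorem 2.1 was written for general $d$ and applies with $d=2$. ∎

Regularity is used only down to the depth $m_0$ of Lemma 2.3. For example, suppose the partial derivatives at $x$ are nonzero, the root is sufficiently small, and its sides satisfy $|\partial_1\mu(x)|\Delta^{(1)}/(|\partial_2\mu(x)|\Delta^{(2)})\in[1.2,2]$. The proof of that lemma then applies with $m_0=0$, and no condition on the population tree is needed.

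**Corollary 3.2 (Asymptotic independence (semi-Markov)).** *The conclusion of Corollary 2.6 holds in Theorem 3.1 for finitely many distinct regular points, which may share a time coordinate.*

## 4. Discussion and further work

At a regular point, growing the tree on the estimation sample leaves the limiting variance of the OE rate unchanged. The uncorrected interval fails for $\mu(x)$ because of bias: the tree stops while the variation of the intensity across the leaf still dominates the standard error.

The results are pointwise and asymptotic, and we have not optimised the exponents in the error bounds. They do not cover points where a partial derivative of the intensity vanishes, bounded thresholds, coarse candidate grids, or pruning by cross-validation. Genericity of regular points is proved only in the Markov model. The question in [4] about the fused LASSO is not addressed. A natural next step is a limit law for the maximal error over all leaves.

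## Appendix A. Additional proofs

### Proof of Lemma 2.2

*Step 1: bounds with a logarithm.* Let $T$ bound the time coordinate on $A_0$, and let $\Delta(B)$ be the shortest side of $B$. One individual contributes at most $C\Delta(B)$ to $E(B)$ and $\Lambda(B)$. The bound by the time side is clear. For the duration side, each sojourn spends at most $\Delta^{(2)}$ in $B$, and at most $T/u_{\min}$ sojourns reach the smallest duration $u_{\min}>0$ of $A_0$ before time $T$.

The mean contribution is at most $C|B|$. Apply Bernstein's inequality to $E$ and $\Lambda$, and then (B1) to $M$. A union bound gives, with probability tending to one,
$$\zeta(B)\le C\big(\sqrt{n|B|\Delta(B)\log n}+\log n\big),\qquad|M(B)|\le C\big(\sqrt{n|B|\log n}+\log n\big)\tag{A.1}$$
for all boxes with corners on a grid of mesh $\asymp1/n$. Any box lies between two such boxes whose volumes differ by $O(1/n)$. Since $O,E,\Lambda$ are positive measures, (A.1) extends to all boxes. It implies the assertion on $\zeta$ in (a).

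*Step 2: the Gaussian bound.* Let $G$ be any white noise with variance measure $\bar O$, in a version that is continuous on boxes. Fix $\ell$ and $v$. On the boxes in (b), the process $G/\sqrt{n\ell^d}$ has variance at most $Cv$ and covering numbers at most $(C/\epsilon)^{4d}$. By (B4), its absolute supremum exceeds $C\sqrt{v\log(\rho/v)}$ with probability at most $v/\rho$. The sum of these probabilities over dyadic $v\le1$ and dyadic $\ell\ge ch_n$ is $O(\kappa_n^{-1/2})$. This proves (b) for $G$.

*Step 3: independent Poisson variables.* We use the time change of Meyer [12]. Partition $A_0$ into congruent boxes $Q$ with sides $\asymp n^{-2/5}$, and put $\lambda_Q=\bar O(Q)\ge cn^{1/5}$. Let $N_Q$ count the occurrences in $Q$ up to time $T$. Continue it on $(T,T+1]$ by an independent Poisson process of rate $\lambda_Q$.

These counting processes have continuous compensators $\Lambda_Q$ and no common jumps. Let $\tau_Q\le T+1$ be the first time at which $\Lambda_Q=\lambda_Q$, and put $P_Q=N_Q(\tau_Q)$. For $z_Q\in(0,1]$, the process
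$$\prod_Qz_Q^{N_Q(s\wedge\tau_Q)}\exp\{(1-z_Q)\Lambda_Q(s\wedge\tau_Q)\}$$
is a bounded local martingale. Taking its expectation at $T+1$ shows that the $P_Q$ are independent Poisson variables with means $\lambda_Q$.

Call a box that is a union of $Q$'s a grid box. For a grid box $B$,
$$M(B)-\sum_{Q\subset B}(P_Q-\lambda_Q)=\sum_{Q\subset B}\int_0^{T+1}\big(1_{(s\le T)}-1_{(s\le\tau_Q)}\big)\,\mathrm d(N_Q-\Lambda_Q)(s).$$
This martingale has jumps bounded by one. Its predictable variation is $\sum_{Q\subset B}|\Lambda(Q)-\lambda_Q|$, which is at most $Cn^{4/5}|B|\log n$ on (A.1). By (B1), with probability tending to one, the left side is $O(n^{-1/10}\log n\,\sqrt{n|B|})$ for all grid boxes.

*Step 4: Gaussian variables.* By (B3), we can choose $G(Q)\sim N(0,\lambda_Q)$ so that the pairs $(P_Q,G(Q))$ are independent and $\|P_Q-\lambda_Q-G(Q)\|_q\le C_q\log n$ for every $q\geq 2$. These differences are centred. By the Marcinkiewicz–Zygmund inequality, their sum over a grid box $B$ has $L^q$ norm at most $C_qn^{-1/10}\log n\,\sqrt{n|B|}$.

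There are $O(n^2)$ grid boxes. Markov's inequality with large $q$, together with Step 3, gives
$$|M(B)-G(B)|\le n^{-1/20}\sqrt{n|B|}$$
for all of them, with probability tending to one. Extend the $G(Q)$ to a white noise on $A_0$.

An arbitrary box $B$ is the disjoint union of a possibly empty grid box and at most $2d$ boxes of volume at most $Cn^{-1/15}|B|_+$. By (A.1), and by Step 2 with $\ell=1$ and large $K$, the latter contribute $O(n^{-1/30}\sqrt{n|B|_+\log n})$ to $M$ and $G$. This proves (a).

*Step 5: the rest of (b).* If $\rho/v\ge n^{1/20}$, use (A.1). Otherwise $v\ge n^{-1/20}$ and $\rho\le n^{1/20}$, and the latter implies $2K\ell\le n^{-1/5}$. Since $|B|_+\le C\ell^d$, part (a) bounds both $|M(B)-G(B)|$ and $\zeta(B)$ by $C\sqrt{nv\ell^d}$. Now use Step 2.

*Step 6: part (c).* Bracket the boxes in (c) by boxes on a grid of mesh $\epsilon^2h_n$. There are $O(\epsilon^{-4d})$ brackets. For one individual, the difference between the upper and lower contributions is at most $Ch_n$ and has mean at most $C\epsilon^2h_n^d$. Its $L^2$ norm is thus at most $C\epsilon h_n^{(d+1)/2}$. The envelope has $L^2$ norm at most $Ch_n^{(d+1)/2}$. By (B5), $\mathbb E\sup\zeta(B)\le C\sqrt{nh_n^{d+1}}$. ∎

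### Proof of Lemma 2.3

Put $\beta=\nabla\mu(x)$. We can write
$$\bar D(A,\nu,s)=\sum_{\pm}\bar E(A^\pm)\big(\bar\mu(A^\pm)-\bar\mu(A)\big)^2H\big(\bar\mu(A^\pm),\bar\mu(A)\big),\tag{A.2}$$
where $H(a,b)=2\{a\log(a/b)-a+b\}/(a-b)^2$ extends to a smooth positive function with $H(a,a)=1/a$. In particular, $\bar D\le Cn\min(|A^-|,|A^+|)$.

*Small cells.* Let the closure of $A$ contain $x$, and let $[a,b)$ be its side in direction $\nu$. As $\operatorname{diam}A\to0$, the $p$-weighted average of $\mu$ over the section $\{z_\nu=s\}$ has derivative $\beta_\nu+o(1)$ in $s$. Also $p=p(x)+o(1)$ on $A$. Hence $\bar\mu(A^+)-\bar\mu(A^-)=(\beta_\nu+o(1))(b-a)/2$, and (A.2) gives
$$\bar D(A,\nu,s)=(1+o(1))\,\frac{np(x)\beta_\nu^2}{4\mu(x)}\,|A|\,(s-a)(b-s),\tag{A.3}$$
uniformly in $s$ and in the shape of $A$.

As $\ell\to0$, the functions $z\mapsto p(x+\ell z)$ and $z\mapsto(\mu(x+\ell z)-\mu(x))/\ell$ converge in $C^1$ on compact sets to $p(x)$ and $\beta\cdot z$. Integrals over boxes of these functions and their product therefore converge in $C^2$ as functions of the endpoints.

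On the configurations in (b), rescaled by $\ell$, it follows that $(\bar\mu(A)-\mu(x))/\ell$ converges in $C^2$ to $\beta$ times the centre of the box. By (A.2), $\bar D/\rho^2$ converges in $C^2$ to the polynomial given by (A.3). This proves (b) for small $\ell$. For the remaining $\ell$, it follows by compactness.

Let $\mathcal S$ consist of the boxes whose closure contains $x$, whose diameter is less than a small constant, and which, if $d=2$, satisfy
$$\frac13<\chi:=\frac{|\beta_1|\Delta^{(1)}}{|\beta_2|\Delta^{(2)}}<3 .$$
For $A\in\mathcal S$, the $C^2$ convergence and (A.3) show that each direction has a unique optimal cut. This cut is nondegenerate and close to the midpoint, and the gain drops quadratically away from it. This gives (a) on $\mathcal S$.

By (A.3), $g_1/g_2=(1+o(1))\chi^2$. So a small cell is cut in direction 1 if $\chi>1.1$, and in direction 2 if $\chi<1/1.1$. Each cut nearly halves a side. Consequently, a population branch that shrinks to $x$ eventually enters $\mathcal S$. Also, for small $\theta$, $A\in\mathcal S$ and $|s-s^*|\le\theta\ell$ imply $A(s)\in\mathcal S$.

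*The first levels.* For $d=2$, the population branches at $x$ shrink by assumption. For $d=1$, suppose that a branch decreases to an interval of positive length. The pieces cut off have lengths tending to zero, so $g/n\to0$ along the branch. But $\mu$ is not constant on the limiting interval, so $g/n$ is bounded below. This is a contradiction.

There are at most $2^d$ branches at $x$. We may thus choose $m_0$ so that all population cells of depth $m_0$ whose closure contains $x$ belong to $\mathcal S$.

The gain is $C^2$ in the cut and the endpoints, and is uniformly small for cuts near the ends. Therefore regularity and the bounds in (a) persist under small changes of the endpoints of a regular cell, and $s^*$ changes continuously. By induction, for small $\theta$, each tame cell of depth $m\le m_0$ is as close as we wish to a population cell of depth $m$ whose closure contains $x$. In particular, tame cells of depth at least $m_0$ belong to $\mathcal S$. This proves (a).

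*Critical cuts.* The first condition in (c) defines one interval. If $A$ has depth less than $m_0$, then $A(s)$ is close to one of finitely many regular cells. Thus $g(A(s))/\kappa_n\ge cn/\kappa_n\to\infty$, and $g_1/g_2$ is bounded away from one. No other condition can hold.

Otherwise $A$ and $A(s)$ belong to $\mathcal S$. On each of the ranges $s\le x_{\nu^*}$ and $s>x_{\nu^*}$, the cut is one endpoint of $A(s)$. By the $C^2$ convergence and the envelope theorem, on $A(s)$,
$$\frac{\partial\log g_\nu}{\partial\log\Delta^{(\nu^*)}}=1+2\cdot1_{(\nu=\nu^*)}+o(1),\qquad\frac{\mathrm d}{\mathrm ds}\bar\mu(A(s))=\frac{\beta_{\nu^*}}2+o(1),$$
where $o(1)$ tends to zero with the diameter bound defining $\mathcal S$. So $\log g$, $\log(g_1/g_2)$ and $\bar\mu/\ell$ are monotone on each range, with slope at least $c/\ell$ in absolute value. Each of the three remaining conditions therefore contributes at most two intervals of length $C\epsilon\ell$. ∎

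### Proof of Lemma 2.4

Let $\mathcal H_m$ be generated by $G$ restricted to the windows $V_0,\dots,V_{m-1}$. Then $A_m$, the decision to stop there, and $V_m$ are $\mathcal H_m$-measurable. Restrictions of white noise to disjoint sets are independent. By induction, conditionally on $\mathcal H_m$, the restriction of $G$ to the complement of these windows is still a white noise with variance measure $\bar O$.

*Earlier windows lie near the boundary.* Suppose $m'<m$ and $V_{m'}$ meets $A_m$. Let $\nu$ and $y$ belong to step $m'$, and let $\ell$ belong to $A_m$. Since $x\in A_m$ and $h_n\le C\ell$, (2.3) gives $y\le C\ell+\varepsilon_ny$. Hence $y\le C\ell$.

The projection of $V_{m'}$ in direction $\nu$ thus has length at most $C\varepsilon_n\ell$. It contains $s_{m'}$, which is not interior to the corresponding side of $A_m$. So $V_{m'}\cap A_m$ lies within $C\varepsilon_n\ell$ of a face perpendicular to direction $\nu$.

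In particular, $A'_\dagger$ misses all the windows. Conditioning on $\mathcal H_m$, on each of the finitely many events that the path stops at depth $m$, proves (a).

*The noise at step $m$ is unused.* Consider the enlarged window $A_m^\circ\cap\{|z_{\nu^*}-s^*|\le w\log\rho\}$. It is at distance at least $c\ell$ from the faces perpendicular to $\nu^*$, so it misses the earlier windows in that direction.

If $d=2$, then $w\log\rho=n^{-1/4}\rho^{-1/6}\log\rho$ increases along the path. Earlier windows in the other direction therefore reach at most $2w\log\rho<\ell\rho^{-1/2}$ into $A_m$, and they miss $A_m^\circ$.

Conditionally on $\mathcal H_m$, we can now apply Lemma B.1 to
$$f(z)=\rho^{-2/3}\big(F(s^*+wz)-F(s^*)\big),\qquad|z|\le\log\rho .$$
Its variance rate is $\asymp\rho^{-4/3}\ell^2\,nw\ell^{d-1}=1$. The conditions on the drift follow from Lemma 2.3(a),(b) and $n\ell^dw^2=\rho^{2/3}$. By Lemma 2.3(c), the $\eta\rho^{-2/3}$-critical cuts lie in seven $z$-intervals of length $C\eta$. So (b) fails at step $m$ with conditional probability at most $C(\eta^c+e^{-r})$.

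*Summation over the steps.* Since $\rho$ decreases geometrically and $\rho^2\ge c\kappa_n$, the terms $\eta^c$ sum to at most $C\kappa_n^{-c}$. By (2.3), it remains to show that $\sum_mh_n/y_m\le C$ on every path, where $y_m$ is the value of $y$ at step $m$.

If steps $m'<m$ have the same direction, balance and (2.3) give
$$c\,|A_m|^{1/d}\le|s_m-s_{m'}|\le2(y_m+y_{m'}).$$
Consider the steps in a given direction with $y_m\le2^qh_n$. All but the first have $ch_n\le|A_m|^{1/d}\le C2^qh_n$, so there are at most $C(q+1)$ of them. Hence $\sum_mh_n/y_m\le C\sum_{q\ge0}(q+1)2^{-q}<\infty$. ∎

### Proof of Lemma 2.5

We work on the events of Lemma 2.2(a),(b), with $K$ large, and Lemma 2.4(b). The rest of the argument is deterministic.

We show by induction that the tree reaches a cell $\hat A\ni x$ of depth $m$ whose endpoints are within $\eta^2w$ of those of $A=A_m$. This holds at the root. All scales below belong to $A$. We use repeatedly that
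$$c\kappa_n\le\rho^2\le Cn,\qquad cn^{-1/3}\le w\le Cn^{-1/4},\qquad n^{-2/5}\le Cw\rho^{-2/15},\qquad \ell\sqrt{nw\ell^{d-1}}=\rho^{2/3}.$$

*Step 1: unbalanced cuts are not optimal.* Let a cut of $\hat A$ give a child $B$ with volume fraction $v\in[\alpha_n,1/2]$, and let $B'$ be the other child. The gain is the minimum over $\lambda>0$ of the deviance of the common rate $\lambda$ on the two children. Taking $\lambda=\hat\mu(B')$ and using $\log a\le a-1$ gives
$$D\le\frac{2\big(O(B)-\hat\mu(B')E(B)\big)^2}{\hat\mu(B')E(B)} .$$
Here $nv\ell^d\ge cn^{1/4}$. Lemma 2.2(b) gives $E(B)\asymp nv\ell^d$, $\hat\mu(B')\asymp1$ and $|\hat\mu(B')-\bar\mu(B)|\le C\ell$, and then
$$D\le C\big(\log(\rho/\alpha_n)+v\rho^2\big).$$
By (2.2), $\log(\rho/\alpha_n)=o(\rho^2)$ uniformly along the path. Fix $v_0>0$ so small that allowed cuts with $v\le v_0$ have gain at most $g(A)/2$, and that cuts near $s^*$ are $v_0$-balanced.

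*Step 2: stopping and direction.* Consider a $v_0$-balanced cut of $\hat A$. The occurrences and exposures of the children are within $C\sqrt{n\ell^d\log\rho}$ of their population values. The derivatives of the gain in these four variables are twice the logarithmic ratios, or minus twice the differences, of child and parent rates. They are $O(\ell)$ on the segment between the empirical and population values. With Lemma 2.3(b), this gives
$$|D(\hat A,\nu,s)-\bar D(A,\nu,s)|\le C\rho\sqrt{\log\rho}+Cn\ell^{d+1}\eta^2w\le C\eta^2\rho^{-2/3}g(A).$$
Rounding $s^*$ to a candidate causes an error within the same bound. So the best empirical gain is $g(A)(1+O(\eta^2\rho^{-2/3}))$.

The preceding auxiliary cut was not critical. Hence the relative gap between $g(A)$ and $\kappa_n$, and that between $g_1(A)$ and $g_2(A)$, are at least $c\eta\rho^{-2/3}$. At the root, this follows instead from regularity and $\kappa_n=o(n)$.

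Since $\eta\to0$ uniformly, the tree stops at $\hat A$ exactly when the auxiliary path stops at $A$. If it continues, it makes a $v_0$-balanced cut $\hat s$ in direction $\nu^*$. Assume this from now on, and write $\hat D(s)=D(\hat A,\nu^*,s)$ and $\bar D(s)=\bar D(A,\nu^*,s)$.

*Step 3: increments of the gain.* Let $s'<s$ be $v_0$-balanced cuts. Let $S$ be the slab of $\hat A$ between them, and let $\hat A^\pm$ be the children at $s'$. For $\tau\in[0,1]$, put
$$\mu_\tau^\pm=\frac{O(\hat A^\pm)\mp\tau O(S)}{E(\hat A^\pm)\mp\tau E(S)} .$$
Differentiating (2.1) along this interpolation gives the exact identity
$$\hat D(s)-\hat D(s')=\hat a\,O(S)-\hat b\,E(S),\qquad\hat a=2\int_0^1\log\frac{\mu_\tau^-}{\mu_\tau^+}\,\mathrm d\tau,\quad\hat b=2\int_0^1(\mu_\tau^--\mu_\tau^+)\,\mathrm d\tau .$$
The same identity holds for the population gain of $\hat A$, with coefficients $\bar a,\bar b$.

Each $\mu_\tau^\pm$ is within $C\ell\sqrt{\log\rho}/\rho$ of its population version. All these rates are $\mu(x)+O(\ell)$ and bounded away from zero, so $\hat a,\hat b=O(\ell)$. On this range, the function $\lambda\mapsto\bar\mu(S)\log\lambda-\lambda$ has derivative $O(\ell)$. Therefore
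$$|(\hat a-\bar a)\bar O(S)-(\hat b-\bar b)\bar E(S)|\le C\bar E(S)\,\frac{\ell^2\sqrt{\log\rho}}{\rho}\le C\rho^{1/3}\sqrt{\log\rho}\;\frac{s-s'}w .$$
By the second derivative bound in Lemma 2.3(b), replacing $\hat A$ by $A$ changes the population increment by at most $Cn\ell^d\eta^2w(s-s')$. Altogether,
$$\hat D(s)-\hat D(s')=\bar D(s)-\bar D(s')+\hat a\,(O-\bar O)(S)-\hat b\,(E-\bar E)(S)+O\Big(\eta^2\rho^{2/3}\frac{s-s'}{w}\Big).\tag{A.4}$$

*Step 4: localisation.* Let $s'$ be the candidate nearest to $s^*$. Let $s$ be a $v_0$-balanced cut with $z=|s-s^*|/w>\log\rho$. By (A.4), Lemma 2.3 and Lemma 2.2(b),
$$\rho^{-2/3}\big(\hat D(s)-\hat D(s')\big)\le-cz^2+C\big(1+\sqrt{z\log\rho}+z\big)<0 .$$
Hence $|\hat s-s^*|\le w\log\rho$.

*Step 5: comparison with $F$.* Let $s'<s$ be within $w\log\rho$ of $s^*$. We make three replacements in (A.4), and state each error after division by $\rho^{2/3}$.

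- The population version of $\mu^\pm_\tau$ lies between the average intensities of the corresponding children at $s'$ and $s$. Lemma 2.3(b) therefore gives $\hat a=a^*+O(\ell\rho^{-1/2})$. Replacing $\hat a$ by $a^*$ costs $O(\rho^{-1/2}\log\rho)$.
- The slab has width at most $n^{-1/5}$, and $|S|_+\le Cw\ell^{d-1}\log\rho$. By Lemma 2.2(a), replacing $(O-\bar O)(S)$ by $G(S)$ and dropping $(E-\bar E)(S)$ costs $O(\rho^{-1/20}\log\rho)$.
- If $d=2$, then $S\setminus A^\circ$ consists of two boxes of volume at most $Cw\ell\rho^{-1/2}\log\rho$. By Lemma 2.2(b), replacing $G(S)$ by $W(s)-W(s')$ costs $O(\rho^{-1/4}\log\rho)$. If $d=1$, the two are equal.

All three errors are $O(\eta^4)$, since $\eta^4=\rho^{-1/25}$. So, for either order of $s$ and $s'$,
$$\big|\hat D(s)-\hat D(s')-F(s)+F(s')\big|\le C\rho^{2/3}\big(\eta^2|s-s'|/w+\eta^4\big).\tag{A.5}$$

Choose a candidate $s'$ in this range with $|s'-s_m|\le n^{-2/5}$. By Lemmas 2.3(b) and 2.2(b),
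$$|F(s')-F(s_m)|\le C\rho^{2/3}\big(\rho^{-2/15}\log\rho+\rho^{-1/15}\sqrt{\log\rho}\big)\le C\rho^{2/3}\eta^4 .$$
Put $z=|\hat s-s_m|/w$. Optimality of $\hat s$, (A.5) and (2.4) give
$$0\le\rho^{-2/3}\big(\hat D(\hat s)-\hat D(s')\big)\le-\eta z+C\eta^2z+C\eta^4 .$$
Thus $z\le C\eta^3\le\eta^2$.

Since $s_m$ is not critical, $|s_m-x_{\nu^*}|>\eta w$. So $x$ lies on the same side of $\hat s$ and $s_m$. The two children containing $x$ therefore have endpoints within $\eta^2w$ of each other. Finally, $\eta^2w$ is nondecreasing along the path, which completes the induction. ∎

### Proof of Corollaries 2.6 and 3.2

Build the auxiliary paths of all the points together, one generation at a time. In a cell containing several of the points, use the smallest of their values of $y$. Then $rw\le\varepsilon_ny$ holds for each of these points, and $e^{-r}$ is at most the sum of their individual bounds in (2.3).

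A window lies inside its own cell, so it cannot meet a cell on a separate branch. The proofs of Lemmas 2.4 and 2.5 therefore apply to every point. For large $n$, the trimmed terminal cells are disjoint and miss all windows. Given all the inspected noise, their standardised values of $G$ are independent standard normal variables. The proof of Theorem 2.1 shows that each normalised error equals a constant times the corresponding variable, up to $o_{\mathbb P}(1)$. ∎

### Proof of Lemma 2.7

Let $\mathcal U_m$ be the set of pairs for which all population cells of depth less than $m$ are regular. It is open, because the gain depends continuously in $C^2$ on the pair and the endpoints, and is uniformly small for cuts near the ends. By Baire's theorem, it suffices to show that $\mathcal U_{m+1}$ is dense in $\mathcal U_m$.

Take a pair in $\mathcal U_m$ and a cell $A=[a,b)$ of depth $m$. Add $\phi'/p$ to $\mu$, where $\phi$ is small in $C^2$ and compactly supported in $(a,b)$. This adds $n\phi(s)$ to $\bar O([a,s))$. The gains of the ancestors change only on the support of $\phi$, where they are bounded away from their maxima. So the ancestors keep their cuts and remain regular. The other cells of depth $m$ are unaffected.

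After one such change, we may assume that $\mu$ is not constant on $A$. At a maximiser $s^*$ the gain is then positive, so its derivative with respect to $\bar O(A^-)$, with the totals fixed, is $a^*\ne0$.

Let $\psi\ge0$ be a smooth function supported close to $s^*$, with a unique nondegenerate maximum there. By the implicit function theorem, for small $\epsilon>0$ we can choose $\phi$ so that the gain becomes $\bar D+\epsilon\psi$, and $\|\phi\|_{C^2}\to0$ as $\epsilon\to0$. The cell is then regular. Repeat this for each cell of depth $m$. ∎

## Appendix B. Background on counting processes and Gaussian processes

We use the following known results. Martingales start at zero.

**(B1)** If a local martingale $X$ has jumps bounded by one, then [17, Lemma 2.1]
$$\mathbb P(|X_T|\ge z,\ \langle X\rangle_T\le V)\le2\exp\{-z^2/(2V+2z)\}.$$

**(B2)** If local martingales $X^n$ have jumps bounded by constants tending to zero and $\langle X^n\rangle_T\to\sigma^2$ in probability, then $X^n_T$ converges in distribution to $N(0,\sigma^2)$ [1, Theorem II.5.1].

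**(B3)** For $\lambda\ge2$, a Poisson variable $P$ with mean $\lambda$ can be coupled with $G\sim N(0,\lambda)$ so that $\mathbb P(|P-\lambda-G|>C\log\lambda+z)\le Ce^{-cz}$ for $z\ge0$, with universal constants [10].

**(B4)** Let a separable centred Gaussian process $X$ have variances at most $\sigma^2$ and covering numbers $N(\epsilon)$ in its canonical metric. Then [19, Corollary 2.2.8 and Proposition A.2.1]
$$\mathbb E\sup|X|\le C\int_0^{2\sigma}\sqrt{\log 2N(\epsilon)}\,\mathrm d\epsilon,\qquad\mathbb P(\sup|X|>\mathbb E\sup|X|+z)\le2e^{-z^2/(2\sigma^2)}.$$

**(B5)** For iid observations $X_i$ and a class of functions with envelope $F$ and $L^2$ bracketing numbers $N_{[\,]}$, we have [18, Corollary 19.35]
$$\mathbb E\sup_f\Big|\sum_{i=1}^n\big(f(X_i)-\mathbb Ef(X_i)\big)\Big|\le C\sqrt n\int_0^{\|F\|_2}\sqrt{1+\log N_{[\,]}(\epsilon)}\,\mathrm d\epsilon .$$

**(B6)** In size-biased order, the lengths and increments of the faces of the concave majorant of standard Brownian motion on $[0,1]$ have the law of $(L_q,\sqrt{L_q}\,\xi_q)_{q\ge1}$. Here $(L_q)$ is a uniform stick-breaking sequence, and the $\xi_q$ are iid standard normal and independent of it [15, Theorem 1].

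The last result yields the following property of the maximum of a Brownian motion with a parabolic type of drift.

**Lemma B.1.** *Let $1\le r\le r'$. Let $W$ be a continuous centred Gaussian process on $[-r',r']$ with $W(0)=0$, independent increments, and variance rate in $[c_0,C_0]$. Let $\varphi$ be $C^1$ with $\varphi(0)=0$, $\varphi(z)\ge c_0z^2$ and $|\varphi'(z)|\le C_0|z|$. Let $\tau$ maximise $f=W-\varphi$ on $[-r,r]$.*

*For $\eta\in(0,1)$ and any interval $I$ of length $\eta$, with probability at least $1-C(\eta^c+e^{-r})$,*
$$\tau\notin I\qquad\text{and}\qquad f(\tau)-f(z)\ge\eta|z-\tau|\quad\text{for all }|z|\le r'.$$
*The constants depend only on $c_0$ and $C_0$.*

*Proof.* We may assume that $\eta$ is small. First consider standard Brownian motion on $[0,1]$. By (B6), the expected number of faces with slope in $[-\eta,\eta]$ is at most
$$\eta\sum_{q\ge1}\mathbb E\sqrt{L_q}=\eta\sum_{q\ge1}(2/3)^q=2\eta .$$
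The lengths of the faces sum to one. So if there is no such face, the majorant falls at rate at least $\eta$ on both sides of the maximiser, and the path lies below it. By the arcsine law, the maximiser belongs to a given interval of length $\eta$ with probability at most $C\sqrt\eta$.

Now let $1\le L\le r$. Let $\mathcal E$ be the set of paths on $[-L,L]$ whose maximiser lies in $I$, or which violate the stated inequality on $[-L,L]$. A time change and Brownian scaling give
$$\mathbb P(W\in\mathcal E)\le C(\eta\sqrt L+\sqrt\eta).$$
Since $\int_{-L}^L\varphi'^2\le CL^3$, the Cameron–Martin formula and the Cauchy–Schwarz inequality give, for a constant $C_1$,
$$\mathbb P(f\in\mathcal E)\le e^{C_1L^3}\,\mathbb P(W\in\mathcal E)^{1/2}.$$

For $|z|\ge1$ we have $\varphi(z)-2\eta|z|\ge c_0z^2/2$. Apply the reflection principle on each range $2^qL\le|z|\le2^{q+1}L$. Outside an event of probability $Ce^{-cL^3}$, we obtain $f(z)\le-2\eta|z|$ for all $L\le|z|\le r'$. In that case $|\tau|<L$, and for these $z$,
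$$f(\tau)-f(z)\ge2\eta|z|\ge\eta|z-\tau| .$$

Take $L^3=\min\{r^3,\log(1/\eta)/(8C_1)\}$. The total failure probability is at most
$$C\eta^{-1/8}\eta^{1/4}+Ce^{-cL^3}\le C(\eta^c+e^{-r}).\qquad∎$$
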